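\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\din}{\Delta_{\mathrm{IN}}}
\newcommand{\dout}{\Delta_{\mathrm{OUT}}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bph}{\boldsymbol{\phi}}
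\newcommand{\wstar}{\boldsymbol{w}^\star}
\newcommand{\what}{\hat{\boldsymbol{w}}}
\newcommand{\Egen}{E_{\mathrm{gen}}}
\newcommand{\Eest}{E_{\mathrm{estim}}}
\newcommand{\Eexc}{E_{\mathrm{gen}}^{\mathrm{excess}}}
\newcommand{\erm}{\mathrm{erm}}
\newcommand{\aux}{\mathrm{aux}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\clip}{clip}

\title{A Short Proof of the Asymptotic Characterisation\\
of Robust Empirical Risk Minimisation with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Vilucchio, Troiani, Erba and Krzakala which describes, through six self-consistent equations, the high-dimensional errors of ridge-regularised regression with the $\ell_2$, $\ell_1$ and Huber losses on data containing outliers. Its original proof specialises a general result built on Gordon's Gaussian min-max inequality. We give a short and self-contained proof. The core is an inequality valid in finite dimension $d$: the joint law of the overlap and the norm of the estimator is at most $5\sqrt d$ times the corresponding law for a convex problem in two variables, in which a Gaussian vector replaces the data matrix. It follows from a change of variables and the Cauchy--Binet formula, and Chebyshev's inequality then yields the asymptotics. We cover the non-smooth and unregularised cases, and we also prove existence and uniqueness of the solution of the equations.
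\end{abstract}

\section{Introduction}

Robust losses were designed to limit the influence of outliers on a regression \cite{huber}. When the number of samples $n$ is proportional to the dimension $d$, the errors of the resulting estimators do not vanish, and comparing losses requires their exact limits. Vilucchio, Troiani, Erba and Krzakala \cite[Theorem~4.1]{VTEK} obtained these limits for empirical risk minimisation (ERM) with the $\ell_2$, $\ell_1$ and Huber losses, under a Gaussian mixture model of outliers going back to \cite{box}. Their results on the consistency and calibration of ERM all start from this theorem.

The proof in \cite{VTEK} evaluates the general formulas of \cite{loureiro}, so its difficulty lies in that paper and in the Gaussian min-max theory behind it. In this paper we prove the theorem from first principles. Our starting point is that ridge-regularised ERM selects a point of a Gaussian random ellipsoid, and that this ellipsoid can be exchanged for a Euclidean ball with a Gaussian centre.
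\textbf{Our contributions are:}
\begin{itemize}[noitemsep,wide=0pt]
\item \textbf{A direct comparison of minimisers.}
Exchanging the ellipsoid for the ball costs at most a factor $5\sqrt d$ in the probability of any event concerning the overlap and the norm of the minimiser (Theorem~\ref{thm:comparison}). The proof is a Jacobian computation.
\item \textbf{An elementary proof of the asymptotics.}
For the ball, deviations from the limit have probability $\mathcal O(1/n)$ by Chebyshev's inequality, which absorbs the factor $\sqrt d$. We use no Gaussian process inequality, minimax theorem, concentration of measure, random matrix asymptotics or iterative algorithm, and we need no a priori bound on the estimator.
\item \textbf{The whole range of parameters.}
We treat the three losses together, for every regularisation $\lambda\ge0$ and every rescaling $\beta\ge0$ of the outliers. For positive noise variances the equations are solvable exactly when $\lambda>0$ or $\lim n/d>1$, and their solution is unique.
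\end{itemize}

Section~\ref{sec:related} compares our argument with the known ones and identifies the ideas we borrow.
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:main} states the theorem.
Section~\ref{sec:comparison} presents the three steps of the proof.
All of them are proved in full in Appendix~\ref{app:details}.

\section{Related works}\label{sec:related}

The standard route to results of this type, and the most economical one we know of, is the convex Gaussian min-max theorem \cite{gordon,stojnic,TOH,TAH}. It was applied to teacher-student models in \cite{aubin,loureiro}, and the approach has since been extended to non-convex problems \cite{nonconvex} and to matrix variables \cite{ghane}. One dualises the loss, confines the primal and dual variables to compact sets, and applies Gordon's inequality on both sides of a minimax exchange. This compares optimal \emph{values}, and a further argument locates the minimiser. Theorem~\ref{thm:comparison} replaces this entire chain, including the proof of Gordon's inequality. The auxiliary problem itself is not new: it is Gordon's, with the norm of one Gaussian vector replaced by a constant.

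Other methods are leave-one-out analysis \cite{elkaroui}, approximate message passing \cite{DM} and Gaussian integration by parts \cite{bellec}. They require, respectively, perturbation estimates for the estimator, a state evolution theorem with a convergence proof, and control of the derivatives of the estimator. These estimates rely on smoothness of the loss and on some strong convexity. Our comparison has a constant independent of both, so the $\ell_1$ loss and the case $\lambda=0$ follow by a limit at fixed $n$ and $d$.

The works closest to ours in method use the Kac--Rice formula. Maillard, Ben Arous and Biroli \cite{MBB} applied it to generalised linear models, and our eq.~\eqref{eq:kac-rice} is a version of their formula on the sphere. Asgari, Montanari and Saeed \cite{AMS} showed that such first-moment bounds give sharp asymptotics for smooth convex ERM; see also \cite{MS}. They evaluate the expected determinant of the Hessian by random matrix theory and then minimise a rate function over probability measures. In our setting the single inequality~\eqref{eq:det} does the work of both stages. The identity behind it, which recognises an expected determinant as a coefficient in the Gaussian volume of a tube, also underlies Taylor's Gaussian kinematic formula \cite{taylor}. Related Steiner formulas were used for random convex programs in \cite{ALMT,MT}. We are not aware of an earlier statement of Theorem~\ref{thm:comparison}.

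Our treatment of the auxiliary problem adapts known ideas. Writing the limiting potential as a minimum over a ball of random variables, in order to prove existence and uniqueness, follows Bellec and Koriyama \cite{BK,KB}, who build on \cite{MRSY,CMW}. Passing from pointwise convergence of convex functions to convergence of their minimisers is classical \cite{pollard}. None of the results mentioned in this section is assumed below.

\section{Data and Noise Model}\label{sec:model}

The teacher $\wstar$ and the samples $\bx_1,\dots,\bx_n$ are standard Gaussian vectors in $\RR^d$. The labels are
\begin{equation}\label{eq:model}
y_i=b_i\,\frac{\bx_i\cdot\wstar}{\sqrt d}+\sqrt{\Delta_i}\,z_i\,,
\qquad
(b_i,\Delta_i)=
\begin{cases}
(1,\din)&\text{with probability }1-\epsilon\,,\\
(\beta,\dout)&\text{with probability }\epsilon\,,
\end{cases}
\end{equation}
where $z_i\sim\mathcal N(0,1)$, and $\wstar$, the $\bx_i$, the $z_i$ and the pairs $(b_i,\Delta_i)$ are all independent. The parameters $\epsilon\in[0,1]$ and $\beta,\din,\dout\ge0$ are fixed. We write $\avg{\cdot}$ for the average over the two values of $(b,\Delta)$, so that $\avg b=1-\epsilon+\epsilon\beta$.

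Two errors are attached to a weight vector $\bw$. The estimation error is $\Eest(\bw)=\norm{\bw-\wstar}^2/d$. The generalisation error is the mean square error on a fresh sample from eq.~\eqref{eq:model},
\begin{equation}\label{eq:gen}
\Egen(\bw)=\EE_{\bx,y}\Big(y-\frac{\bx\cdot\bw}{\sqrt d}\Big)^2
=\frac{\norm{\bw-\avg b\wstar}^2}{d}+\epsilon(1-\epsilon)(1-\beta)^2\,\frac{\norm{\wstar}^2}{d}+\avg\Delta\,.
\end{equation}
As in \cite{VTEK}, its excess is $\Eexc=\Egen-\epsilon(1-\epsilon)(1-\beta)^2-\avg\Delta$. All asymptotic statements refer to $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$.

\section{Characterisation of the performance of ERM estimators}\label{sec:main}

\paragraph{Empirical risk minimisation.}
For $\lambda\ge0$, the estimator $\what$ minimises
\begin{equation}\label{eq:risk}
\mathcal R(\bw)=\sum_{i=1}^n\ell\Big(y_i-\frac{\bx_i\cdot\bw}{\sqrt d}\Big)+\frac\lambda2\norm{\bw}^2\,.
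\end{equation}
Here $\ell(x)$ is the $\ell_2$ loss $x^2/2$, the $\ell_1$ loss $|x|$, or the Huber loss of scale $a>0$, which equals $x^2/2$ for $|x|\le a$ and $a|x|-a^2/2$ otherwise.

\paragraph{Self-consistent equations.}
The unknowns are $(m,q,\Sigma,\hat m,\hat q,\hat\Sigma)$. For every loss we impose
\begin{equation}\label{eq:fp}
m=\frac{\hat m}{\lambda+\hat\Sigma}\,,\qquad
q=\frac{\hat m^2+\hat q}{(\lambda+\hat\Sigma)^2}\,,\qquad
\Sigma=\frac1{\lambda+\hat\Sigma}\,.
\end{equation}
Put $\zeta=\Delta+b^2-2bm+q$. For the $\ell_2$ loss the remaining equations are
\begin{equation}\label{eq:fp-l2}
\hat m=\frac{\alpha\avg b}{1+\Sigma}\,,\qquad
\hat\Sigma=\frac{\alpha}{1+\Sigma}\,,\qquad
\hat q=\frac{\alpha\avg\zeta}{(1+\Sigma)^2}\,.
\end{equation}
For the other two losses they are, with $\chi=\mu/\sqrt{2\zeta}$,
\begin{equation}\label{eq:fp-robust}
\begin{gathered}
\hat m=\frac\alpha\nu\avg{b\erf\chi}\,,\qquad
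\hat\Sigma=\frac\alpha\nu\avg{\erf\chi}\,,\\
\hat q=\frac{\alpha}{\nu^2}\Big\langle(\zeta-\mu^2)\erf\chi-\mu\sqrt{2\zeta/\pi}\,e^{-\chi^2}+\mu^2\Big\rangle\,,
\end{gathered}
\end{equation}
where $\mu=\nu=\Sigma$ for $\ell_1$, while $\nu=1+\Sigma$ and $\mu=a\nu$ for Huber. We call a solution \emph{admissible} if $\Sigma>0$ and $q>m^2$. This is the natural domain for the overlaps below: $q\ge m^2$ is the Cauchy--Schwarz inequality, and equality forces $\hat q=0$, which only happens in the trivial noiseless case where $m\wstar$ has zero risk.

\begin{theorem}\label{thm:main}
Consider any of the three losses and any $\lambda\ge0$.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item If $\din,\dout>0$, the equations have an admissible solution if and only if $\lambda>0$ or $\alpha>1$.
\item Whenever an admissible solution exists, it is unique. The minimiser $\what$ is then almost surely unique for large $d$, and in probability
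\[
\frac{\wstar\cdot\what}{d}\to m\,,\qquad \frac{\norm{\what}^2}{d}\to q\,,
\]
\[
\Eest(\what)\to1+q-2m\,,\qquad \Eexc(\what)\to\avg b^2+q-2m\avg b\,.
\]
\end{enumerate}
\end{theorem}

For $\beta=0$ the two values of $\zeta$ are $\din+1-2m+q$ and $\dout+q$, and we recover Theorem~4.1 of \cite{VTEK}. General $\beta$ gives the extension in the appendix of that paper. Two points of the printed statement need care. First, its constant term in $\Eexc$ is $1-\epsilon$, whereas the definition of the excess and the exact identity~\eqref{eq:gen} give $(1-\epsilon)^2$; the printed expression is the limit of $\Egen-\avg\Delta$. Second, the case $\lambda=0$, $\alpha\le1$ is not excluded there, but by (i) the equations then have no solution to converge to.

\section{Comparison with an auxiliary problem}\label{sec:comparison}

Condition on the teacher, set $\rho=\norm{\wstar}/\sqrt d$, and rotate $\wstar$ onto the first axis. The data matrix becomes $[\bs,G]$, where $\bs\in\RR^n$ and $G\in\RR^{n\times(p+1)}$ are standard Gaussian and $p=d-2$. The labels are $y_i=\rho b_is_i+\sqrt{\Delta_i}z_i$, so $G$ is independent of $\bs$ and of the labels. With $\bw=\sqrt d\,(m,\bv)$ and $L(\bh)=d^{-1}\sum_i\ell(y_i-h_i)$, the normalised risk $\mathcal R/d$ is
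\begin{equation}\label{eq:primary}
L(m\bs+G\bv)+\frac\lambda2\big(m^2+\norm{\bv}^2\big)\,.
\end{equation}

\paragraph{Replacing the matrix by a vector.}
Let $\bg\in\RR^n$ be a new standard Gaussian vector, and define on $\RR\times[0,\infty)$
\begin{equation}\label{eq:aux}
\Phi_n(m,r)=\min_{\norm{\bt}\le r\sqrt p}L(m\bs+r\bg+\bt)+\frac\lambda2(m^2+r^2)\,.
\end{equation}
In eq.~\eqref{eq:primary} the vector $G\bv/\norm{\bv}$ lies in a Gaussian ellipsoid. In eq.~\eqref{eq:aux} its place is taken by a point of the ball with centre $\bg$ and radius $\sqrt p$. The function $\Phi_n$ is convex, being a partial minimum of a convex function over a convex cone, and it is strongly convex if $\lambda>0$.

\begin{theorem}\label{thm:comparison}
Fix $n\ge2$, $p\ge1$, $\bs\in\RR^n$, $\lambda>0$ and any smooth convex $L:\RR^n\to[0,\infty)$. Let $(m_\erm,\bv_\erm)$ minimise eq.~\eqref{eq:primary}, put $r_\erm=\norm{\bv_\erm}$, and let $(m_\aux,r_\aux)$ minimise eq.~\eqref{eq:aux}. Then for every Borel set $A\subset\RR^2$,
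\[
\PP\big((m_\erm,r_\erm)\in A\big)\le5\sqrt p\;\PP\big((m_\aux,r_\aux)\in A\big)\,.
\]
\end{theorem}

We prove this in Appendix~\ref{app:comparison}. To meet its hypotheses we shall apply it to the \emph{smoothed problem}, in which, for a small $\eta\in(0,1]$,
\begin{equation}\label{eq:smoothing}
\ell(x)\ \text{ is replaced by }\ \ell_\eta(x)=\EE_{Z\sim\mathcal N(0,1)}\,\ell(x+\eta Z)\,,
\qquad \lambda\ \text{ is replaced by }\ \lambda+\eta\,.
\end{equation}
The loss $\ell_\eta$ is smooth and convex, and $0\le\ell_\eta-\ell\le\eta$ because either $\ell$ or $\ell'$ is $1$-Lipschitz. The factor $5\sqrt p$ does not depend on $\eta$, so $\eta$ may tend to zero as fast as we wish.

\paragraph{The limiting potential.}
Let $S,N,Z$ be standard Gaussian variables, independent of each other and of $(b,\Delta)$. Put $Y=bS+\sqrt\Delta Z$ and $\xi=Y-mS-rN$. Replacing the sums in eq.~\eqref{eq:aux} by expectations gives
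\begin{equation}\label{eq:potential}
\Phi(m,r)=\inf_{B:\ \alpha\EE B^2\le r^2}\alpha\,\EE\,\ell(\xi-B)+\frac\lambda2(m^2+r^2)\,,
\end{equation}
where $B$ ranges over random variables. Let $\Omega$ be the open set of pairs $(m,r)$ with $r>0$ and $r^2<\alpha\EE\xi^2$.

\begin{proposition}\label{prop:potential}
The relation $q=m^2+r^2$ puts the admissible solutions in bijection with the minimisers of $\Phi$ that lie in $\Omega$. If there is such a minimiser, then it is the only minimiser of $\Phi$, and $\lambda>0$ or $\alpha>1$. Conversely, when $\din,\dout>0$, there is one as soon as $\lambda>0$ or $\alpha>1$.
\end{proposition}

\begin{proposition}\label{prop:lln}
Suppose that $\Phi$ is minimised at $(m_*,r_*)\in\Omega$. Let $\rho\to1$ and $\eta\to0$ along deterministic sequences. Then for every $\delta>0$ the minimiser of the smoothed auxiliary problem satisfies
\[
\PP\big(\norm{(m_\aux,r_\aux)-(m_*,r_*)}>\delta\big)=\mathcal O(1/n)\,,
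\]
where the probability is over $\bs$, $\bg$ and the labels.
\end{proposition}

These are proved in Appendices~\ref{app:potential} and~\ref{app:lln}. Theorem~\ref{thm:main} follows because $\sqrt p/n\to0$, as we spell out in Appendix~\ref{app:main}.

\section{Concluding remarks}

We derived the exact asymptotics of robust ERM with outliers from one finite-dimensional inequality between the laws of two minimisers. After this inequality, only sums of independent scalar variables and a convex function on a half-plane remain.

Theorem~\ref{thm:comparison} does not require $L$ to be separable and does not involve the noise model. It does use the rotational invariance of the data and of the ridge penalty, so it does not recover the general covariances and regularisers of \cite{loureiro}. It would be interesting to find an equally direct comparison in that setting.

\appendix

\section{Mathematical details}\label{app:details}

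Besides calculus and linear algebra, we use two textbook facts.

\emph{Change of variables} \cite[Section~3.3]{EG}. If $\psi$ is a $C^1$ map from a $k$-dimensional submanifold of a Euclidean space to $\RR^k$, then $\int_{\psi(E)}\varphi\le\int_E(\varphi\circ\psi)\,|\det D\psi|$ for Borel $E$ and $\varphi\ge0$. Equality holds if $\psi$ is injective.

\emph{Convexity lemma.} If finite convex functions $\varphi_k$ converge to a finite convex function $\varphi$ on a dense subset of an open ball, they converge uniformly on its compact subsets \cite[Theorem~10.8]{rockafellar}. Suppose that the centre is the unique minimiser of $\varphi$. Then on any small concentric sphere $\varphi_k$ eventually exceeds its value at the centre, so by convexity all minimisers of $\varphi_k$ converge to the centre.

\subsection{Theorem \ref{thm:comparison}: comparison of the minimisers}\label{app:comparison}

If $\nabla L(0)=0$, both pairs equal $(0,0)$, so assume $\nabla L(0)\neq0$. Let $m_0$ minimise $L(m\bs)+\lambda m^2/2$ and put $\bu_0=\nabla L(m_0\bs)$. Then $\bu_0\ne0$, since otherwise $\lambda m_0=-\bu_0\cdot\bs=0$ and $\bu_0=\nabla L(0)$. As $\bv_\erm=0$ would force $G^\top\bu_0=0$, we have $r_\erm>0$ almost surely.

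We will express both probabilities as integrals over the same variable $\bh\in\RR^n$ and compare the integrands. Set
\[
F(m,r,\bh)=L(m\bs+r\bh)+\frac\lambda2(m^2+r^2)\,.
\]
Let $(m(\bh),r(\bh))$ be the minimiser of $F(\cdot,\cdot,\bh)$ over $\RR^2$, and $\Lambda(\bh)$ the minimum. They are smooth in $\bh$ by the implicit function theorem. Dropping the argument $\bh$ and writing $\bu=\nabla L(m\bs+r\bh)$, stationarity gives
\begin{equation}\label{eq:stationary}
\bu\cdot\bs=-\lambda m\,,\qquad \bu\cdot\bh=-\lambda r\,,\qquad \nabla\Lambda=r\bu\,.
\end{equation}
Bounding $L$ below by its tangent plane and using eq.~\eqref{eq:stationary}, we get for all $(m',r',\bh')$
\begin{equation}\label{eq:support}
F(m',r',\bh')-\Lambda(\bh)\ge r'\,\bu\cdot(\bh'-\bh)+\frac\lambda2\big[(m'-m)^2+(r'-r)^2\big]\,.
\end{equation}
On the open set $U=\{\bh:r(\bh)>0\}$ we have $\bu\cdot\bh<0$, and we define
\[
\bom=\frac{\bu}{\norm{\bu}}\,,\qquad \kappa=-\bom\cdot\bh>0\,,\qquad T(\bh)=\bh+\sqrt p\,\bom\,.
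\]
Finally, let $U_A=\{\bh\in U:(m(\bh),r(\bh))\in A\}$, and let $\gamma$ be the standard Gaussian density on $\RR^n$.

\paragraph{The auxiliary problem.}
Let $\bh\in U$. The closed ball with centre $T(\bh)$ and radius $\sqrt p$ contains $\bh$, and its other points $\bh'$ satisfy $\bu\cdot(\bh'-\bh)>0$. By eq.~\eqref{eq:support}, $(m(\bh),r(\bh),\bh)$ is therefore the only minimiser of $F(m',r',\bh')$ with $r'\ge0$ and $\bh'$ in this ball. Hence $T$ is injective on $U$, and $\bg=T(\bh)$ implies $(m_\aux,r_\aux)=(m(\bh),r(\bh))$.

Let the columns of $Q\in\RR^{n\times(n-1)}$ be an orthonormal basis of $\bom^\perp$. Since $\bom=\nabla\Lambda/\norm{\nabla\Lambda}$, we have $D\bom=QQ^\top\nabla^2\Lambda/\norm{\nabla\Lambda}$. By eq.~\eqref{eq:support}, $\bh$ minimises $\Lambda$ on $U\cap(\bh+\bom^\perp)$, so the symmetric matrix
\[
K=Q^\top(D\bom)Q=Q^\top(\nabla^2\Lambda)Q/\norm{\nabla\Lambda}
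\]
is positive semidefinite. The identity $\det(I+XX')=\det(I+X'X)$ gives $\det DT=\det(I+\sqrt pK)$, and $\norm{T(\bh)}^2=\norm{\bh}^2-2\kappa\sqrt p+p$. Changing variables,
\begin{equation}\label{eq:aux-lower}
\PP\big((m_\aux,r_\aux)\in A\big)\ge\PP\big(\bg\in T(U_A)\big)
=e^{-p/2}\int_{U_A}e^{\kappa\sqrt p}\det(I+\sqrt pK)\,\gamma(\bh)\,\dd\bh\,.
\end{equation}

\paragraph{The original problem.}
Suppose that $(m_\erm,r_\erm)\in A$ and $r_\erm>0$. Put $\bth=\bv_\erm/r_\erm$, a point of the unit sphere $\mathbb S^p\subset\RR^{p+1}$, and $\bh=G\bth$. Optimality among the points $(m,r\bth)$ gives $(m_\erm,r_\erm)=(m(\bh),r(\bh))$, so $\bh\in U_A$. Stationarity in $\bv$ shows that $G^\top\bom$ is parallel to $\bth$. If the columns of $R\in\RR^{(p+1)\times p}$ are an orthonormal basis of $\bth^\perp$, it follows that
\begin{equation}\label{eq:param}
G=\bh\bth^\top+QWR^\top\qquad\text{for some }W\in\RR^{(n-1)\times p}\,.
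\end{equation}
We regard eq.~\eqref{eq:param} as a map $(\bh,\bth,W)\mapsto G$ between spaces of dimension $n(p+1)$. To do so we cut $U_A$ and $\mathbb S^p$ into countably many Borel pieces, near each of which $Q(\bh)$ and $R(\bth)$ can be chosen smoothly. The bounds for the pieces will simply add up.

Every matrix of the form~\eqref{eq:param} satisfies $G\bth=\bh$, $G^\top\bom=-\kappa\bth$ and $Q^\top GR=W$. Differentiating these three identities, with $\dd\bth=R\,\dd\bph$, gives
\begin{align*}
(\dd G)\bth&=\dd\bh-QW\,\dd\bph\,,\\
-R^\top(\dd G)^\top\bom&=W^\top Q^\top(D\bom)\,\dd\bh+\kappa\,\dd\bph\,,\\
Q^\top(\dd G)R&=\dd W+\text{terms in }\dd\bh\text{ and }\dd\bph\,.
\end{align*}
The left-hand sides are the coordinates of $\dd G$ in an orthonormal basis. The absolute Jacobian is thus
\[
\left|\det\begin{pmatrix}I_n&-QW\\ W^\top Q^\top D\bom&\kappa I_p\end{pmatrix}\right|
=\det(\kappa I_p+W^\top KW)\,.
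\]
Since $\norm G_F^2=\norm{\bh}^2+\norm W_F^2$, changing variables yields
\begin{equation}\label{eq:kac-rice}
\PP\big((m_\erm,r_\erm)\in A\big)\le\frac{|\mathbb S^p|}{(2\pi)^{p/2}}\int_{U_A}\EE_W\det(\kappa I_p+W^\top KW)\,\gamma(\bh)\,\dd\bh\,,
\end{equation}
where $W$ is now a standard Gaussian matrix. By rotational invariance the expectation depends on $K$ only through its eigenvalues, and so not on the choice of $Q$.

\paragraph{Comparison of the integrands.}
We may take $K$ diagonal. Write $\det(I+\tau K)=\sum_k\sigma_k\tau^k$, where all $\sigma_k\ge0$. The determinant of a $k\times k$ standard Gaussian matrix has second moment $k!$. By the Cauchy--Binet formula, each principal $k\times k$ minor of $W^\top KW$ therefore has mean $k!\,\sigma_k$. Expanding in principal minors,
\begin{equation}\label{eq:det}
\EE_W\det(\kappa I_p+W^\top KW)=p!\sum_{k=0}^p\frac{\kappa^{p-k}}{(p-k)!}\,\sigma_k
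\le\frac{p!}{p^{p/2}}\,e^{\kappa\sqrt p}\det(I+\sqrt pK)\,.
\end{equation}
Indeed, the sum is the coefficient of $\tau^p$ in $e^{\kappa\tau}\det(I+\tau K)$, a series with non-negative coefficients, which we evaluate at $\tau=\sqrt p$. Eqs.~\eqref{eq:aux-lower}, \eqref{eq:kac-rice} and \eqref{eq:det} prove the comparison with the constant
\[
|\mathbb S^p|\,p!\Big(\frac{e}{2\pi p}\Big)^{p/2}
=2\,\Gamma\Big(\frac p2+1\Big)\Big(\frac{2e}{p}\Big)^{p/2}
\le2\sqrt{\pi p}\;e^{1/(6p)}\le5\sqrt p\,,
\]
where we used $|\mathbb S^p|=2\pi^{(p+1)/2}/\Gamma(\frac{p+1}2)$, the duplication formula and Stirling's bound. \qed

\subsection{Proposition \ref{prop:potential}: the potential and the self-consistent equations}\label{app:potential}

The function $\Phi$ is convex for the same reason as $\Phi_n$. It is continuous: after the substitution $B=rB_1$, with $\alpha\EE B_1^2\le1$, the objective is locally Lipschitz in $(m,r)$, uniformly in $B_1$.

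\paragraph{The inner minimum.}
For $\Sigma>0$ let $M_\Sigma(x)=\min_t\,[\ell(x-t)+t^2/(2\Sigma)]$. A direct computation shows that the unique minimiser is $t=\Sigma f_\Sigma(x)$, where
\[
f_\Sigma(x)=M_\Sigma'(x)=\clip_\mu(x)/\nu\,.
\]
Here $\clip_\mu$ is the projection onto $[-\mu,\mu]$, the constants $\mu,\nu$ are those of Section~\ref{sec:main}, and $\mu=\infty$, $\nu=1+\Sigma$ for the $\ell_2$ loss. For $r>0$ the variable $\xi$ has a positive density, so $\Sigma^2\EE f_\Sigma(\xi)^2$ increases strictly and continuously from $0$ to $\EE\xi^2$ as $\Sigma$ runs over $(0,\infty)$. Hence the equation
\begin{equation}\label{eq:Sigma}
\alpha\Sigma^2\,\EE f_\Sigma(\xi)^2=r^2
\end{equation}
is solvable exactly when $(m,r)\in\Omega$, and its solution $\Sigma(m,r)$ is unique and continuous.

The inequality $\ell(\xi-B)\ge M_\Sigma(\xi)-B^2/(2\Sigma)$ gives, for every $(m,r)$ and every $\Sigma>0$,
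\begin{equation}\label{eq:minorant}
\Phi(m,r)\ge\alpha\,\EE M_\Sigma(\xi)-\frac{r^2}{2\Sigma}+\frac\lambda2(m^2+r^2)\,.
\end{equation}
On $\Omega$ equality holds for $\Sigma=\Sigma(m,r)$, and the infimum in eq.~\eqref{eq:potential} is attained only by $B=\Sigma f_\Sigma(\xi)$, which saturates the constraint. In particular $\Phi>0$ on $\Omega$.

\paragraph{The equations.}
Define
\begin{equation}\label{eq:hats}
\hat m=\alpha\,\EE[b f_\Sigma'(\xi)]\,,\qquad
\hat\Sigma=\alpha\,\EE f_\Sigma'(\xi)\,,\qquad
\hat q=\alpha\,\EE f_\Sigma(\xi)^2\,.
\end{equation}
Given $(b,\Delta)$, the variable $\xi$ is centred Gaussian with variance $\Delta+(b-m)^2+r^2=\zeta$, where $q=m^2+r^2$. For such a variable and $\mu<\infty$,
\[
\PP(|\xi|<\mu)=\erf\chi\,,\qquad
\EE\big[\xi^2\,\mathbf 1_{|\xi|<\mu}\big]=\zeta\erf\chi-\mu\sqrt{2\zeta/\pi}\,e^{-\chi^2}\,.
\]
Thus eq.~\eqref{eq:hats} is exactly eq.~\eqref{eq:fp-robust}, or eq.~\eqref{eq:fp-l2} when $\mu=\infty$.

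Fix a point of $\Omega$ and freeze $\Sigma$ at its value there. The right-hand side of eq.~\eqref{eq:minorant} is differentiable and touches the convex function $\Phi$ from below at this point, so its gradient is a subgradient of $\Phi$. This subgradient depends continuously on the point, hence $\Phi$ is differentiable on $\Omega$. Gaussian integration by parts gives $\alpha\EE[Sf_\Sigma(\xi)]=\hat m-m\hat\Sigma$ and $\alpha\EE[Nf_\Sigma(\xi)]=-r\hat\Sigma$, so that
\begin{equation}\label{eq:gradient}
\partial_m\Phi=(\lambda+\hat\Sigma)m-\hat m\,,\qquad
\partial_r\Phi=r\big(\lambda+\hat\Sigma-1/\Sigma\big)\,.
\end{equation}
Eq.~\eqref{eq:Sigma} reads $q-m^2=\Sigma^2\hat q$. Together with $\nabla\Phi=0$, it is equivalent to eq.~\eqref{eq:fp}. The critical points of a convex function are its minimisers, so this proves the bijection. If $\lambda=0$, an admissible solution satisfies $1=\Sigma\hat\Sigma=\alpha(\Sigma/\nu)\PP(|\xi|<\mu)<\alpha$.

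\paragraph{Uniqueness.}
Suppose that $(m,r)\in\Omega$ and $(m',r')$ are distinct minimisers. Then $\lambda=0$, as otherwise $\Phi$ is strictly convex. Shortening the segment between them, we may assume that it lies in $\Omega$. Let $B,B'$ be the optimal variables at its ends. By convexity $(B+B')/2$ is optimal at the midpoint, so it saturates the constraint there. This is equality in the triangle inequality in $L^2$, so $B'$ is a positive multiple of $B$. Hence $Y-mS-rN$ and $Y-m'S-r'N$ have the same sign almost surely. As $N$ is Gaussian and independent of $(Y,S)$, we get $(Y-mS)/r=(Y-m'S)/r'$ almost surely, so $Y=cS$ for a constant $c$. But then $\Phi(c,0)=0<\Phi(m,r)$, a contradiction.

\paragraph{Existence.}
Let $\din,\dout>0$. If $\lambda>0$, then $\Phi$ tends to infinity at infinity. The same is true if $\alpha>1$. To see it, write $mS+rN=\sqrt q\,N'$ with $N'$ standard Gaussian, and choose $c$ so large that $\EE[N'\clip_c(N')]>\alpha^{-1/2}$. By Cauchy--Schwarz, every feasible $B$ satisfies
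\[
c\,\EE|\xi-B|\ge\EE\big[(B-\xi)\clip_c(N')\big]
\ge\sqrt q\,\big(\EE[N'\clip_c(N')]-\alpha^{-1/2}\big)-\sqrt{\EE Y^2}\,,
\]
and each loss grows at least linearly. In both cases $\Phi$ therefore has a minimiser.

It remains to place it in $\Omega$. For fixed $m$, the section of $\Omega$ is an interval $(0,r_0)$, because $\EE\xi^2=\EE(Y-mS)^2+r^2$. As $r\downarrow0$, eq.~\eqref{eq:Sigma} forces $\Sigma\to0$, while $\hat\Sigma$ stays bounded because the density of $\xi$ does. Thus $\partial_r\Phi<0$ for small $r$, by eq.~\eqref{eq:gradient}. If $r_0<\infty$, then $\alpha<1$ and so $\lambda>0$. As $r\uparrow r_0$, eq.~\eqref{eq:Sigma} forces $\Sigma\to\infty$, and thus $\partial_r\Phi>0$ near $r_0$. By convexity in $r$, the minimiser satisfies $0<r<r_0$. \qed

\subsection{Proposition \ref{prop:lln}: convergence of the auxiliary minimiser}\label{app:lln}

We first show that, for fixed $(m,r)\in\Omega$ and $\tau>0$,
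\begin{equation}\label{eq:pointwise}
\PP\big(|\Phi_n(m,r)-\Phi(m,r)|>\tau\big)=\mathcal O(1/n)\,.
\end{equation}
Smoothing changes $\Phi_n(m,r)$ by at most $\eta(n/d+m^2+r^2)\to0$, so we may ignore it here. Put $\xi_i=y_i-ms_i-rg_i$, $\Sigma=\Sigma(m,r)$ and $t_i=c\Sigma f_\Sigma(\xi_i)$, with $c\in(0,1)$. Then
\[
\frac1d\sum_iM_\Sigma(\xi_i)-\frac{r^2}{2\Sigma}
\le\Phi_n(m,r)-\frac\lambda2(m^2+r^2)
\le\frac1d\sum_i\ell(\xi_i-t_i)\,.
\]
The first inequality is obtained as eq.~\eqref{eq:minorant} was, using $p\le d$. The second holds whenever $p^{-1}\sum_it_i^2\le r^2$. The $\xi_i$ are independent, each converges in $L^4$ to a copy of $\xi$, and the summands of these three sums are continuous functions of $\xi_i$ with at most quadratic growth. The three normalised sums thus have variance $\mathcal O(1/n)$ and convergent means. The mean of $p^{-1}\sum_it_i^2$ tends to $c^2r^2<r^2$. The mean of the lower bound tends to $\Phi(m,r)-\frac\lambda2(m^2+r^2)$, and the limiting mean of the upper bound is within $\tau/2$ of this value if $c$ is close to $1$. Chebyshev's inequality gives eq.~\eqref{eq:pointwise}.

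By Proposition~\ref{prop:potential}, $(m_*,r_*)$ is the only minimiser of $\Phi$. We claim that there are a finite set $E\subset\Omega$ and $\tau>0$ such that every finite convex function on the half-plane which is within $\tau$ of $\Phi$ on $E$ has all its minimisers within $\delta$ of $(m_*,r_*)$. Otherwise, letting $E$ increase to a dense subset of $\Omega$ and $\tau\to0$, we would obtain a sequence of functions contradicting the convexity lemma. Summing eq.~\eqref{eq:pointwise} over $E$ completes the proof. \qed

\subsection{Theorem \ref{thm:main}: asymptotic errors of ERM}\label{app:main}

Part (i) and the uniqueness of the solution are contained in Proposition~\ref{prop:potential}. Suppose that an admissible solution exists, and let $(m_*,r_*)$ be the corresponding minimiser of $\Phi$.

\paragraph{Uniqueness of the estimator.}
This is clear for $\lambda>0$. If $\lambda=0$, then $\alpha>1$ and eventually $n>d$. Almost surely any $d$ of the $\bx_i$ are linearly independent, so the risk is coercive and has a minimiser. Suppose that it has two, $\bw\ne\bw'$. Let $I$ be the set of indices $i$ such that $\ell$ is not affine in any neighbourhood of the $i$-th residual of $(\bw+\bw')/2$. The risk is constant on $[\bw,\bw']$, so each of its convex summands is affine there. This forces $\bx_i\cdot(\bw-\bw')=0$ for $i\in I$, and hence $|I|<d$, which already settles the $\ell_2$ loss. For the other losses, the slopes of $\ell$ at the residuals with $i\notin I$ have a common non-zero absolute value. Optimality of the midpoint in the directions orthogonal to $\{\bx_i\}_{i\in I}$ then gives
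\[
\sum_{i\notin I}\pm\,\bx_i\in\operatorname{span}\{\bx_i:i\in I\}\,.
\]
For each of the finitely many choices of signs and of $I$ with $|I|<d$, this event has probability zero.

\paragraph{Convergence.}
Since $\rho\to1$ in probability, it suffices to argue conditionally on a deterministic sequence of teachers with $\rho\to1$. Let $\what_\eta$ minimise the risk smoothed as in eq.~\eqref{eq:smoothing}. At fixed $n$ and $d$, the convexity lemma gives $\what_\eta\to\what$ almost surely as $\eta\to0$. We can therefore choose a deterministic sequence $\eta=\eta_d\to0$ such that $\PP(\norm{\what_\eta-\what}>1)\le1/d$.

Apply Theorem~\ref{thm:comparison} to the smoothed problem, conditionally on $\bs$ and the labels, and then average over them. By Proposition~\ref{prop:lln}, for every $\delta>0$,
\[
\PP\big(\norm{(m_\erm,r_\erm)-(m_*,r_*)}>\delta\big)\le5\sqrt p\cdot\mathcal O(1/n)\to0\,.
\]
Thus $\wstar\cdot\what_\eta/d=\rho\,m_\erm\to m_*$ and $\norm{\what_\eta}^2/d=m_\erm^2+r_\erm^2\to m_*^2+r_*^2$ in probability. These limits are the values $m$ and $q$ of the admissible solution, and by the choice of $\eta$ they are also the limits for $\what$. Expanding the squares in the definition of $\Eest$ and in eq.~\eqref{eq:gen} gives the limits of the two errors. \qed

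\end{document}
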